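# CLASSIFICATION OF RUNGE–KUTTA SCHEMES FOR UNCONSTRAINED OPTIMAL CONTROL, WITH FULL-ORDER ESTIMATES FOR STIFF SEMILINEAR PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Runge–Kutta schemes of order $\kappa$ for smooth, coercive, unconstrained optimal control problems are determined for every $\kappa$. With $q=\lfloor(\kappa-1)/2\rfloor$, they are exactly the schemes with positive weights that satisfy Butcher's simplifying assumptions $B(\kappa)$, $C(q)$, $D(q)$ and, for even $\kappa$, one more scalar equation. This replaces a list of order conditions whose length grows exponentially. The highest order attainable when at most $r$ stages are solved for simultaneously is shown to be $2r+4$. The same conditions are then shown to prevent order reduction in the optimal value for semilinear problems with a sectorial linear part of arbitrary norm. We assume standard linear stability properties of the scheme, nodes in $[0,1]$, uniform bounds on the nonlinear terms, uniform coercivity, and an initial state and final costate bounded in the graph norm. On graded meshes, the optimal value and the states at finitely many prescribed times then converge with order $\kappa$, uniformly in the stiffness. So do the costates and controls at those times if the Runge–Kutta matrix is invertible.

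**Key words.** optimal control, Runge–Kutta discretization, order conditions, symplectic partitioned Runge–Kutta scheme, stiff systems, order reduction

**AMS subject classifications.** 49M25, 65L06, 65L04, 65M12

## 1. Introduction

Many methods for optimal control begin by replacing the dynamics with a Runge–Kutta scheme that has one free control at each stage. Kaya [11] applies inexact restoration (IR) to the resulting problem. He chooses these schemes for their high order and their ability to handle stiff equations, and he compares schemes of equal order by how implicit they are. This choice raises three questions, namely,

(i) which schemes have a given order for optimal control,

(ii) how implicit such a scheme has to be, and

(iii) whether its order survives when the system is stiff.

Hager [7] discovered that the order for optimal control can be lower than the classical order. He gave conditions up to order four and proved convergence for positive weights. The discrete optimality conditions form a symplectic partitioned scheme [1, 15]. Using this, Bonnans and Laurent-Varin [1] obtained one order condition for each oriented free tree; see also Murua [13]. There are 131 such trees with at most six vertices, and their number grows exponentially. Butcher's simplifying assumptions [4] are known to give *sufficient* conditions. Sun [17] used them to construct symplectic partitioned schemes, and Flaig [6] used them to verify the conditions for optimal control up to order six.

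In Theorem 1 we answer question (i) for all orders. The necessary and sufficient conditions for order $\kappa\ge2$ are positivity of the weights and $2\kappa-2$ scalar or vector identities. Once the quadrature rule is fixed, these are linear in the Runge–Kutta matrix. The necessity proof builds on an idea of Hairer [9], [10, section IV.13], who showed that positive weights and classical order $\kappa$ force $C(q)$, because a certain sum of squares must vanish. In optimal control the minimization produces a second sum of squares, which forces $D(q)$.

Theorem 2 answers question (ii). Its upper bound uses only $C(q)$, as does Hairer's bound for diagonally implicit schemes. The new point is that the bound is attained for optimal control, for every block size.

Question (iii) is not covered by the results in [7, 11], which need the step size to be small compared with the inverse Lipschitz constant. Runge–Kutta schemes generally lose order on stiff semilinear equations [3, 14]. In optimal control this has motivated the use of two-step methods [12]. For parabolic control problems, estimates are available for particular schemes, such as the third-order method of Springer and Vexler [16].

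In Theorem 3 we treat semilinear problems with a sectorial linear part, under the stability and boundedness hypotheses of section 5. On graded meshes, a scheme of order $\kappa$ for optimal control keeps that order for the optimal value and for the states at prescribed times. It needs no further order conditions, and no bounds on time derivatives of the solution are assumed. The proof adapts the duality argument for superconvergence of Galerkin time stepping [18, Chapter 12]. Theorem 1 makes that argument available for schemes that have no Galerkin form.

Sections 2 and 3 introduce the problem and its discretization. Section 4 contains the classification, the result on implicitness, and a diagonally implicit example of order six. Section 5 deals with stiff problems.

## 2. Optimal control problem

We study the problem

$$
\text{(P)}\quad\begin{cases}\text{minimize}&\Phi(x(T))+\displaystyle\int_0^T f_0(x,u)\,dt\\[1mm] \text{subject to}&\dot x=Lx+f(x,u),\quad x(0)=x^0,\end{cases}
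$$

with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The constant matrix $L$ carries the stiffness in section 5. In section 4 it is absorbed into $f$, so that $L=0$. Explicit dependence on time is covered by making $t$ a state. Let $H=f_0+\lambda^Tf$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm or an operator norm. Our assumptions are those of [7], with smooth data.

**(A1)** Problem (P) has a local solution $(x^*,u^*)$ with $u^*$ continuous. Its cost is denoted by $J^*$.

**(A2)** The functions $\Phi$, $f_0$, and $f$ are of class $C^\infty$ near this solution.

**(A3)** The costate, defined by $-\dot\lambda^*=L^T\lambda^*+H_x$ and $\lambda^*(T)=\nabla\Phi(x^*(T))$, satisfies $H_u=0$.

**(A4)** There is $\alpha>0$ such that, whenever $v\in L^2$, $\dot y=(L+f_x)y+f_uv$, and $y(0)=0$,

$$
\mathcal B(y,v):=y(T)^T\Phi''y(T)+\int_0^T\big(y^TH_{xx}y+2y^TH_{xu}v+v^TH_{uu}v\big)\,dt\ \ge\ \alpha\|v\|^2 .
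$$

Here all derivatives are evaluated along the solution.

Taking $v$ with small support shows that $H_{uu}\ge\alpha I$. So the equation $H_u=0$ can be solved as $u=\varphi(z)$, where $z=(x,\lambda)$, near each point $z^*(t)$. We always use the branch through $u^*(t)$. With $\mathcal H(z)=H(x,\varphi(z),\lambda)$, the function $z^*$ solves

$$
\dot x=Lx+\mathcal H_\lambda,\quad -\dot\lambda=L^T\lambda+\mathcal H_x,\quad x(0)=x^0,\quad\lambda(T)=\nabla\Phi(x(T)),\tag{1}
$$

and is therefore smooth. We also need the linearization of (1) with sources:

$$
\begin{aligned}
\dot y&=Ly+\mathcal H_{\lambda x}y+\mathcal H_{\lambda\lambda}\psi+F,& y(0)&=0,\\
-\dot\psi&=L^T\psi+\mathcal H_{xx}y+\mathcal H_{x\lambda}\psi+W,&\psi(T)&=\Phi''y(T)+\eta .
\end{aligned}\tag{2}
$$

This is the optimality system for minimizing $\frac12\mathcal B(y,v)+\int W^Ty\,dt+\eta^Ty(T)$ subject to $\dot y=(L+f_x)y+f_uv+F$ and $y(0)=0$. By (A4) and Gronwall's inequality it has a unique solution, and

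$$
\sup_t\,(|y|+|\psi|)\le K(\|F\|+\|W\|+|\eta|).\tag{3}
$$

The constant $K$ depends on $L$ only through $\sup_{0\le t\le T}\|e^{tL}\|$.

Finally, define $SF=(y,y(T))\in L^2\times\mathbb R^n$, where $\dot y=Ly+F$ and $y(0)=0$. The adjoint of $S$ is given by $S^*(W,\eta)=\psi$, where $-\dot\psi=L^T\psi+W$ and $\psi(T)=\eta$.

## 3. Runge–Kutta discretization of the optimal control problem

Consider an $s$-stage scheme with matrix $A=(a_{ij})$, weights $b$, and nodes $c=A\mathbf 1$. Take a mesh $0=t_0<\dots<t_N=T$ with steps $h_k$, and let $h=\max h_k$. The $s$ stage values of step $k$ are collected in $X_k=(x_{k1},\dots,x_{ks})$. The coefficients $A$ and $b$ act on the stage index. A function of $t$ that appears as a stage vector is understood to be sampled at the times $t_{ki}=t_k+c_ih_k$.

We call $(x_k,X_k,X_k')$ a *state sequence* if

$$
x_{k+1}=x_k+h_kb^TX_k',\qquad X_k=\mathbf 1x_k+h_kAX_k' .\tag{4}
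$$

The discretized problem is

$$
\text{(DP)}\quad\begin{cases}\text{minimize}&J_h=\Phi(x_N)+\sum_kh_k\sum_ib_if_0(x_{ki},u_{ki})\\ \text{subject to}&(4),\quad X_k'=LX_k+f(X_k,U_k),\quad x_0=x^0 .\end{cases}
$$

As in [7, 11], we use the following assumption. Theorem 1 shows that it is necessary.

**(A5)** All weights $b_i$ are positive.

Under (A5) we have the inner products

$$
\langle V,W\rangle=\sum_ib_iV_i^TW_i,\qquad (V,W)_h=\sum_kh_k\langle V_k,W_k\rangle .
$$

Let $\|\cdot\|_h$ be the norm of the second one. Let $A^*=(b_ja_{ji}/b_i)$ be the adjoint of $A$ for the first one, and put $\hat A=\mathbf 1b^T-A^*$. A *costate sequence* $(\lambda_k,\Lambda_k,\Lambda_k')$ satisfies (4) with $\hat A$ in place of $A$. The first-order conditions for (DP) say that there is a costate sequence with

$$
-\Lambda_k'=L^T\Lambda_k+H_x(X_k,U_k,\Lambda_k),\quad H_u(X_k,U_k,\Lambda_k)=0,\quad\lambda_N=\nabla\Phi(x_N);\tag{5}
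$$

see [1, 7, 11]. Thus they are the partitioned scheme $(A,\hat A)$ applied to (1).

By the definition of $\hat A$,

$$
\langle AV,W\rangle+\langle V,\hat AW\rangle=(b^TV)^T(b^TW).\tag{6}
$$

It follows that every state sequence and every costate sequence obey the product rule [15]

$$
x_{k+1}^T\lambda_{k+1}-x_k^T\lambda_k=h_k\langle X_k',\Lambda_k\rangle+h_k\langle X_k,\Lambda_k'\rangle .\tag{7}
$$

We identify stage vectors with step functions by cutting step $k$ into intervals of lengths $h_kb_1,\dots,h_kb_s$. Then $(\cdot,\cdot)_h$ is the $L^2$ inner product. Let $\Pi$ be the orthogonal projection onto these step functions. Define $S_hF=(Y,y_N)$ by the state sequence with $Y'=LY+\Pi F$ and $y_0=0$. By (7), $S_h^*$ is the corresponding discretization of $S^*$ by a costate sequence.

**Lemma 1.** *Suppose that (A1)–(A5) hold and that $\|S_h-S\|\to0$ as $h\to0$, which is true if $L=0$. Consider feasible points of (DP) that satisfy (5), whose stage values tend uniformly to $(x^*,u^*,\lambda^*)$, and for which $x_N\to x^*(T)$. For small $h$ they are strict local minimizers.*

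*Proof.* If $L=0$, then $y_k=\int_0^{t_k}F\,dt$. The stage values, and the values of $y$ during the step, differ from $y_k$ by at most $Kh^{1/2}\|F\|$. Hence $\|S_h-S\|\le Kh^{1/2}$.

In general, the linearized constraints of (DP) read $(Y,y_N)=S_h(f_xY+f_uV)$. On them, the Hessian of the Lagrangian is the form $\mathcal B$ with coefficients evaluated at the discrete solution. The continuous equation $(y,y(T))=S(f_xy+f_uv)$ has a bounded inverse by Gronwall's inequality. Since operators and coefficients converge in norm, the constraints locally determine the states from the controls, and the reduced Hessian is at least $(\alpha-o(1))\|V\|_h^2$. ∎

From now on $\kappa\ge1$ is an integer and $q=\lfloor(\kappa-1)/2\rfloor$, so that $2q+1\le\kappa\le2q+2$. Powers of $c$ are taken componentwise. We denote by $(\mathrm O_\kappa)$ the conditions

$$
\begin{aligned}
B(\kappa):&\quad b^Tc^{j-1}=1/j, &&1\le j\le\kappa,\\
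C(q):&\quad Ac^{j-1}=c^j/j, &&1\le j\le q,\\
D(q):&\quad A^*c^{j-1}=(\mathbf 1-c^j)/j, &&1\le j\le q,
\end{aligned}
$$

together with

$$
\sum_{i,j}b_ic_i^qa_{ij}c_j^q=\frac{2}{\kappa^2}\qquad\text{if $\kappa$ is even.}\tag{8}
$$

Put $\tau_j=Ac^{j-1}-c^j/j$ and $\hat\tau_j=\hat Ac^{j-1}-c^j/j$. Under $B(\kappa)$, conditions $C(q)$ and $D(q)$ say that $\tau_j=\hat\tau_j=0$ for $j\le q$, and (8) says that $\langle c^q,\tau_{q+1}\rangle=0$. Moreover, $B(\kappa)$ and (6) give

$$
\langle\tau_i,c^{j-1}\rangle+\langle c^{i-1},\hat\tau_j\rangle=\frac1{ij}-\Big(\frac1i+\frac1j\Big)\frac1{i+j}=0,\qquad i+j\le\kappa .\tag{9}
$$

For a smooth function $y$ and a step $k$, let

$$
\Delta[y]=y(t_{k+1})-y(t_k)-h_kb^T\dot y,\qquad Y_k'=\dot y+h_k^{-1}\mathbf 1\Delta[y].
$$

With these stage derivatives, (4) takes $y(t_k)$ exactly to $y(t_{k+1})$. We call the result the *interpolant* of $y$ and write its stage values as $y+\delta[y]$. Using $\hat A$ gives a costate interpolant, with stage values $y+\hat\delta[y]$.

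**Lemma 2.** *Suppose that (A5) and $(\mathrm O_\kappa)$ hold, and let $0<\rho\le1$. On an interval containing step $k$ and its stage times, suppose that*

$$
h_k^j|y^{(j)}|\le a\rho^j\quad(1\le j\le\kappa+1),\qquad h_k^j|w^{(j)}|\le\rho^j\quad(0\le j\le\kappa).
$$

*Then, with $K$ depending only on the scheme and $\kappa$,*

$$
|\Delta[y]|\le Ka\rho^{\kappa+1},\qquad|\delta[y]|\le Ka\rho^{q+1},\qquad|\langle w,\delta[y]\rangle|\le Ka\rho^\kappa .
$$

*The same bounds hold for $\hat\delta[y]$.*

*Proof.* The first bound follows from $B(\kappa)$. Taylor expansion gives

$$
\delta[y]=\sum_{j=1}^{\kappa}\frac{h_k^j}{(j-1)!}\,\tau_j\,y^{(j)}(t_k)+O(a\rho^{\kappa+1}),
$$

and the second bound follows from $C(q)$.

If $i+j\le\kappa$, then either one of $i,j$ is at most $q$, or $\kappa$ is even and $i=j=q+1$. In each case one term on the left of (9) vanishes, and hence both do. Thus $\langle c^l,\tau_j\rangle=\langle c^l,\hat\tau_j\rangle=0$ for $l+j<\kappa$. Expanding $w$ about $t_k$ now gives the third bound. The proof for $\hat\delta$ is identical. ∎

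## 4. Order conditions for optimal control

In this section $L=0$. We say that a scheme has *order $\kappa$ for optimal control* if the conclusion of Hager's theorem, in the form [11, Theorem 1], holds for every problem satisfying (A1)–(A4). That is, on all sufficiently fine uniform meshes (DP) has a strict local minimizer, with multipliers $\lambda_k$ and controls $u_k=\varphi(x_k,\lambda_k)$, such that

$$
\max_k\big(|x_k-x^*(t_k)|+|\lambda_k-\lambda^*(t_k)|+|u_k-u^*(t_k)|\big)\le Kh^\kappa .\tag{10}
$$

By a *test problem* we mean a problem on $[0,1]$ that satisfies (A4) and has scalar $x$ and $u$, affine dynamics, a convex quadratic cost, and coefficients that are polynomials in $t$.

**Proposition 1.** *Suppose that (A5) holds. If the optimal value of every test problem is approximated with error $O(N^{-\kappa})$ along some sequence of meshes with $N\to\infty$, then $(\mathrm O_\kappa)$ holds.*

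*Proof.* Put $\sigma_j=\sum_kh_k^{j+1}$, so that $\sigma_j\ge N^{-j}$ by Jensen's inequality. Let $p(t)=t^j/j$, and take $x(0)=0$ throughout. In the first three steps we use induction on $j$.

Let $j\le\kappa$ and assume $B(j-1)$. Take $\dot x=0$ and the cost $\int(\frac12u^2+\dot p)\,dt$. The error in the optimal value is $(b^Tc^{j-1}-1/j)\sigma_{j-1}$. This proves $B(\kappa)$.

Let $j\le q$ and assume $C(j-1)$. Take $\dot x=\dot p$ and the cost $\int(\frac12u^2+(x-p)^2)\,dt$, whose optimal value is zero. The mesh values of $x$ are exact, and $X_k=p+h_k^j\tau_j$. So the discrete optimal value is $\langle\tau_j,\tau_j\rangle\sigma_{2j}$. Since $2j<\kappa$, we get $\tau_j=0$.

Let $j\le q$ and assume $D(j-1)$. Take $\dot x=u$ and the cost

$$
p(1)x(1)+\int_0^1\big(\tfrac12u^2-pu-\dot px\big)\,dt .
$$

This cost equals $\frac12\|u\|^2$, so the optimal value is zero. The costate interpolant of $p$ has stage values $p+h_k^j\hat\tau_j$ and stage derivatives $\dot p$. By (7), the discrete cost is

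$$
\sum_kh_k\big(\tfrac12\langle U_k,U_k\rangle+h_k^j\langle U_k,\hat\tau_j\rangle\big).
$$

Its minimum is $-\frac12\langle\hat\tau_j,\hat\tau_j\rangle\sigma_{2j}$. Hence $\hat\tau_j=0$.

Finally, let $\kappa=2q+2$ and $j=q+1$. Take $\dot x=\dot p$ and the cost $\int(\frac12u^2+t^q(x-p))\,dt$. By (9) and $D(q)$, the vector $\tau_{q+1}$ is orthogonal to $c^l$ for $l<q$. The error in the optimal value is therefore $\langle c^q,\tau_{q+1}\rangle\sigma_{\kappa-1}$, which proves (8). ∎

**Theorem 1.** *For a Runge–Kutta scheme with real coefficients and an integer $\kappa\ge1$, the following are equivalent.*

(a) *The scheme has order $\kappa$ for optimal control.*

(b) *The weights are positive, and on uniform meshes the optimal values of all test problems converge with order $\kappa$.*

(c) *The weights are positive, and $(\mathrm O_\kappa)$ holds.*

*Proof.* Assume (a). For $\dot x=0$ and the cost $\frac12\int u^2dt$, problem (DP) has a strict local minimizer only if (A5) holds. Now append to a test problem the state $\xi$ with $\dot\xi=f_0$ and $\xi(0)=0$. Assumptions (A1)–(A4) remain true. The discrete problem is convex, and its cost is $\Phi(x_N)+\xi_N$. So (10) gives (b). Proposition 1 shows that (b) implies (c).

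Assume (c). We first estimate the local error of the partitioned scheme for (1). If some $c_i\notin[0,1]$, we continue $z^*$ slightly beyond $[0,T]$. Write the differential equation in (1) as $\dot z=\mathcal F(z)$, and let $\omega(z,\tilde z)=x^T\tilde\lambda-\lambda^T\tilde x$. Since $\mathcal F$ is Hamiltonian,

$$
\omega(\mathcal F'v,\tilde v)+\omega(v,\mathcal F'\tilde v)=0\qquad\text{for all }v,\tilde v.\tag{11}
$$

For functions with a state part and a costate part, we write $\delta$ for the pair $(\delta,\hat\delta)$.

Take one step from $z^*(t_k)$. Let $E$ and $E'$ be the errors in the stage values and stage derivatives, and let $e$ be the error at $t_{k+1}$. By Lemma 2, the interpolant of $z^*$ satisfies the equation $Z'=\mathcal F(Z)$ up to $O(h^{q+1})$. Hence

$$
E=O(h^{q+1}),\qquad E'=\mathcal F'(z^*)E+O(h^{2q+2}).
$$

Let $v$ solve $\dot v=\mathcal F'(z^*)v$ with $|v(t_{k+1})|=1$. Apply (7) to the interpolant of $v$ and to the difference between the numerical solution and the interpolant of $z^*$. This gives

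$$
\omega(e,v(t_{k+1}))=h\sum_ib_i\Big[\omega\big(E_i',\,v(t_{ki})+\delta[v]_i\big)+\omega\big(E_i-\delta[z^*]_i,\,\dot v(t_{ki})\big)\Big]+O(h^{\kappa+1}).
$$

By (11), $\omega(E_i',v)+\omega(E_i,\dot v)=O(h^{2q+2})$. Also $\omega(E_i',\delta[v]_i)=O(h^{2q+2})$. The weighted sum of the terms $\omega(\delta[z^*]_i,\dot v)$ is $O(h^\kappa)$ by Lemma 2. Since $2q+2\ge\kappa$ and $v(t_{k+1})$ is an arbitrary unit vector, $e=O(h^{\kappa+1})$.

Now consider the shooting map $\lambda(0)\mapsto\lambda(T)-\nabla\Phi(x(T))$. Its derivative at $\lambda^*(0)$ is nonsingular by (3). The scheme is a consistent one-step method that depends smoothly on $z$ and $h$. So the discrete shooting map converges to the exact one in $C^1$ near $\lambda^*(0)$. By the local error estimate, its value at $\lambda^*(0)$ is $O(h^\kappa)$. The inverse function theorem gives a zero at distance $O(h^\kappa)$ from $\lambda^*(0)$. The corresponding discrete solution satisfies (5) and (10), and it is a strict local minimizer by Lemma 1. ∎

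**Corollary 1.** *Let $\kappa\ge3$, and let $(b,c)$ be an $s$-point quadrature rule with positive weights that satisfies $B(\kappa)$. The matrices $A$ that complete it to a scheme of order $\kappa$ for optimal control form a nonempty affine space. Its dimension is $(s-q)^2$ for odd $\kappa$ and $(s-q)^2-1$ for even $\kappa$.*

*Proof.* The rule integrates the square of any polynomial of degree at most $q$ exactly, so $\mathbf 1,c,\dots,c^q$ are independent. Let $\mathcal P$ be the span of $\mathbf 1,\dots,c^{q-1}$. Conditions $C(q)$ and $D(q)$ prescribe $Ap=\int_0^cp$ and $A^*p=\int_c^1p$ for $p\in\mathcal P$. These prescriptions are compatible by $B(2q)$. They leave free exactly the compression of $A$ to $\mathcal P^\perp$. Since $c^q\notin\mathcal P$, equation (8) is one nontrivial linear condition on this compression. ∎

We say that a scheme has *block size* $r\ge0$ if $A$ is block lower triangular and each diagonal block either has size at most $r$ or is a single zero. Explicit schemes have $r=0$, and diagonally implicit schemes have $r=1$. The costate equations, solved backward, have the matrix $A^*$ and hence the same block size.

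**Theorem 2.** *For every $r\ge0$, the highest order for optimal control among schemes of block size $r$ is $2r+4$.*

*Proof.* Suppose that a scheme has order $2r+5$. Then $C(r+2)$ holds by Theorem 1. Consider the first diagonal block that contains a stage with $c_i\ne0$. All earlier nodes are zero. If the block is a single zero, then $(Ac)_i=0$, contrary to $C(2)$.

Otherwise the block has $\ell$ distinct nonzero nodes, where $1\le\ell\le r$. Let $p$ be the monic polynomial of degree $\ell+1$ that vanishes at these nodes and at zero. For every stage of the block, $\int_0^{c_i}p=\sum_ja_{ij}p(c_j)=0$. So the polynomial $\int_0^tp$, of degree $\ell+2$, has $\ell+1$ double roots. This is impossible.

To attain order $2r+4$, let $q=r+1$ and $s=2q+2$. Take the Lobatto rule, with nodes $0=c_1<\dots<c_s=1$, and a matrix $A_0$ from Corollary 1. Let $P$ and $Q$ be the projections onto $\mathcal P$ given by interpolation at the first $q$ nodes and at the last $q$ nodes. With the coordinate vectors $e_i$, put

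$$
A=A_0-(I-Q^*)\big(A_0-\theta\,e_{q+2}e_{q+1}^T\big)(I-P).
$$

Conditions $C(q)$ and $D(q)$ hold for every $\theta$, because $I-P$ and $I-Q$ vanish on $\mathcal P$. The left side of (8) is affine in $\theta$, with slope

$$
b_{q+2}\prod_{j>q+2}(c_{q+2}-c_j)\prod_{j\le q}(c_{q+1}-c_j)\ne0 .
$$

So we can choose $\theta$ to satisfy (8).

Only the first $q$ columns of $P$ and the last $q$ rows of $Q^*$ are nonzero. Therefore the nonzero entries of $A$ lie in those columns, in those rows, or at position $(q+2,q+1)$. The first row of $A$ is that of $A_0P$, which vanishes because $c_1=0$. The last row of $A^*$ is that of $A_0^*Q$, which vanishes because $c_s=1$. So the last column of $A$ is zero. The only possibly nonzero diagonal blocks thus consist of the stages $2,\dots,q$ and of the stages $q+3,\dots,s-1$. Both have size $r$. ∎

### 4.1. Example

The sixth-order schemes compared in [11] are the three-stage Gauss–Legendre and four-stage Lobatto IIIA schemes. Both have block size three. The following scheme has block size one:

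$$
\begin{array}{c|ccccc}
0&0\\
1/4&1/8&1/8\\
1/2&-1/12&2/3&-1/12\\
3/4&1/8&1/4&1/4&1/8\\
1&0&4/7&-1/7&4/7&0\\ \hline
&7/90&32/90&12/90&32/90&7/90
\end{array}
$$

The weights are those of Boole's rule, so $B(6)$ holds. The rows give $A\mathbf 1=c$ and $Ac=c^2/2$. The columns give

$$
90\sum_ib_ia_{ij}=(7,24,6,8,0)_j,\qquad 90\sum_ib_ic_ia_{ij}=(\tfrac72,15,\tfrac92,7,0)_j,
$$

which is $D(2)$. Finally, $Ac^2=(0,\frac1{128},\frac1{48},\frac{19}{128},\frac9{28})$, so the left side of (8) is $1/18$. By Theorem 1 the scheme has order six for optimal control. With it, the feasibility phase of IR can be solved one stage at a time.

## 5. Stiff problems

Let $R(\zeta)=1+\zeta b^T(I-\zeta A)^{-1}\mathbf 1$ be the stability function. Throughout this section we assume (A1)–(A4), order $\kappa$ for optimal control, and the following.

**(A6)** The numerical range of $L$ lies in the closed sector $\Sigma=\{\zeta:|\arg(-\zeta)|\le\vartheta\}\cup\{0\}$, where $\vartheta<\pi/2$.

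**(A7)** The nodes lie in $[0,1]$. For $\operatorname{Re}\zeta\le0$ we have $|R(\zeta)|\le1$, and $(I-\zeta A)^{-1}$ and $\zeta b^T(I-\zeta A)^{-1}$ exist and are bounded.

The three stability properties in (A7) are the A-, ASI-, and AS-stability of [3]. They hold for the Gauss–Legendre, Radau IA, Radau IIA, and Lobatto IIIC schemes, whose matrices are invertible. They also hold for Lobatto IIIA, where zero is a simple eigenvalue of $A$ and $b^T$ is the last row of $A$. The scheme of section 4.1 does not satisfy (A7).

Fix a finite set $\mathcal T\subset[0,T]$ that contains $0$ and $T$, and let $d(t)=\operatorname{dist}(t,\mathcal T)$. Fix $\gamma>\kappa+1$. Between consecutive points $t'<t''$ of $\mathcal T$, use the mesh points

$$
t'+\tfrac12(t''-t')(\nu/M)^\gamma,\qquad t''-\tfrac12(t''-t')(\nu/M)^\gamma,\qquad\nu=0,\dots,M .
$$

The number $N$ of steps is proportional to $M$.

The constants in this section may depend on the scheme and on $\kappa$, $\mathcal T$, $\gamma$, $\vartheta$, and $\alpha$. They may also depend on the radius of the neighborhood in (A2), on bounds there for $\Phi$, $f_0$, $f$ and their derivatives, and on a bound for

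$$
|x^0|+|Lx^0|+|L^T\lambda^*(T)| .\tag{12}
$$

*They are otherwise independent of $L$, $n$, and $m$.* The last term in (12) vanishes if there is no terminal cost.

If step $k$ is the $\nu$th step from the nearest point of $\mathcal T$, put $\rho_k=1/\nu$ and $a_k=(\nu/M)^{\gamma/2}$. We call it an *end step* if $\nu=1$. The length $h_k$ is comparable to $a_k^2\rho_k$. On steps other than end steps, $d(t)$ is comparable to $a_k^2$. Since $\gamma>2q+2$, summing powers of $\nu$ gives

$$
\sum_ka_k\rho_k^{q+2}+\max_ka_k\rho_k^{q+1}\le KN^{-q-1},\qquad\sum_kh_k\rho_k^j\le KN^{-j}\quad(0\le j\le2q+2).\tag{13}
$$

We write $F\in\mathcal R$ if $F$ is smooth between consecutive points of $\mathcal T$, up to those points, and satisfies $|F^{(j)}|\le K_j\,d^{-j}$ for $j\ge0$. Samples at a jump are taken from within the step. Each estimate below uses only finitely many of the $K_j$. By $B(\kappa)$ and (13), the quadrature error for a function in $\mathcal R$ is $O(N^{-\kappa})$.

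We pass from scalar estimates to matrix estimates by the theorem of Crouzeix and Palencia [5]. If $\Theta$ is a matrix-valued function, of any size, that is holomorphic near the numerical range of $L$, then $\|\Theta(L)\|$ is at most $1+\sqrt2$ times the supremum of $\|\Theta\|$ on that range. By finite-dimensional compression, the same holds for operator-valued $\Theta$. In particular, $t^jL^je^{tL}$, all products of factors $R(h_kL)$, and $(I-h_kA\otimes L)^{-1}$ are bounded. Hence $S$, $S^*$, $S_h$, and $S_h^*$ map bounded sets to uniformly bounded functions.

Read backward, a costate sequence is a state sequence for the scheme $(A^*,b)$, sampled at $\mathbf 1-c$. This scheme has the same stability function, has a bounded resolvent, and obeys Lemma 2. So Lemma 3(a), Lemma 5(a), and Lemma 6(a) below also hold, with the same proofs, for the costate equation in reversed time.

**Lemma 3.** (a) *Let $\dot y=Ly+F$ with $F\in\mathcal R$ and $\|\dot y\|\le K$. Then*

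$$
|y^{(j)}|+|Ly^{(j-1)}|\le K_j\,d^{1/2-j},\qquad j\ge1 .
$$

*The bound on $\|\dot y\|$ holds if $y(0)=0$.*

(b) *The functions $\dot z^*$, $Lx^*$, and $L^T\lambda^*$ belong to $\mathcal R$.*

(c) *If $F,W\in\mathcal R$ and $|\eta|\le K$, then the solution of (2) belongs to $\mathcal R$.*

*Proof.* Let $\mathcal L$ be a positive multiple of $L$ or of $\operatorname{diag}(L,-L^T)$. By (A6), $\|\xi(i\xi-\mathcal L)^{-1}\|\le1/\cos\vartheta$ for real $\xi\ne0$. Plancherel's theorem then gives $\|\dot y\|\le K\|F\|$ when $y(0)=0$. It also gives $\|V'\|\le K\|V'-\mathcal LV\|$ for compactly supported $V$. Using cutoff functions, we obtain

$$
\|V\|_{H^{j+1}(I')}\le K\big(\|V\|_{H^j(I)}+\|V'-\mathcal LV\|_{H^j(I)}\big)\tag{14}
$$

for intervals $I'\Subset I\subset(-1,1)$. Fix $t\notin\mathcal T$, and let $\ell=d(t)/2$.

For (a), take $V(\sigma)=\ell^{1/2}\dot y(t+\ell\sigma)$. It is bounded in $L^2(-1,1)$, and $V'-\ell LV=\ell^{3/2}\dot F$ is bounded in every $H^j$. Repeated use of (14) and Sobolev's embedding bound the derivatives of $V$ at zero. This gives the estimate for $y^{(j)}$, and $Ly^{(j-1)}=y^{(j)}-F^{(j-1)}$.

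For (b), the function $x^*-x^0$ has zero initial value and the bounded source $F=Lx^0+\mathcal H_\lambda(z^*)$. The same holds backward for $\lambda^*-\lambda^*(T)$. Hence $\|\dot z^*\|\le K$, and both sources are uniformly Hölder continuous with exponent $1/2$. The formula

$$
\dot x^*(t)=e^{tL}F(t)+\int_0^tLe^{(t-\sigma)L}\big(F(\sigma)-F(t)\big)\,d\sigma
$$

and its costate analogue show that $\dot z^*$ is bounded.

Now take $V(\sigma)=\dot z^*(t+\ell\sigma)$ and $\mathcal L=\ell\operatorname{diag}(L,-L^T)$. Then $V'-\mathcal LV$ is the product of $\ell V$ with a smooth matrix function of $z^*$. It is bounded in $H^j$ whenever $V$ is. So (14) gives $\dot z^*\in\mathcal R$ by induction, and (1) gives the other two claims.

For (c), the solution is bounded by (3). Apply the same induction to $V(\sigma)=(y,\psi)(t+\ell\sigma)$. ∎

**Lemma 4.** (a) *Let $0\ne\mu\in\Sigma$. The scalar costate sequence with $-\Lambda'=\mu\Lambda$, run backward from the value $1$ at any mesh point, satisfies $\|\Lambda\|_h\le K|\mu|^{-1/2}$. If $A$ is invertible, the same holds for the state sequence with $X'=\mu X$, run forward.*

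(b) *As $N\to\infty$, $\|S_h-S\|\to0$ uniformly in $L$.*

*Proof.* For $|\theta|=1$, the function $1-\operatorname{Re}(\theta R)$ is positive and harmonic in the open left half-plane. At $-1$ it is at least $1-|R(-1)|>0$. Harnack's inequality therefore gives

$$
1-|R(\zeta)|^2\ge K^{-1}|\zeta|\,(1+|\zeta|)^{-2},\qquad\zeta\in\Sigma .
$$

With $\zeta=h_k\mu$ we have $\lambda_k=R(\zeta)\lambda_{k+1}$ and $\Lambda_k=(I-\zeta A^*)^{-1}\mathbf 1\lambda_{k+1}$. By (A7), $|\Lambda_k|\le K|\lambda_{k+1}|/(1+|\zeta|)$. Thus

$$
h_k|\Lambda_k|^2\le K|\mu|^{-1}\big(|\lambda_{k+1}|^2-|\lambda_k|^2\big),
$$

and summation proves the first claim. If $A$ is invertible, then $|(I-\zeta A)^{-1}\mathbf 1|\le K/(1+|\zeta|)$, and the same argument applies forward.

For (b), it suffices by [5] to treat a scalar $L=\mu\in\Sigma$. Fix $\Omega>0$. For $|\mu|\le\Omega$, the continuous and discrete equations are bounded perturbations of those with $L=0$. So the convergence in Lemma 1 extends uniformly to these $\mu$.

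For $|\mu|>\Omega$ we have $\|S\|\le K\Omega^{-1/2}$. By (7), each mesh value of $S_hF$ is the pairing of $F$ with a sequence $\Lambda$ as in (a). It is therefore at most $K\Omega^{-1/2}\|F\|$. The stage values are bounded by $K(|y_k|+h_k|(\Pi F)_k|)$. Hence $\|S_h\|\le K(\Omega^{-1/2}+h)$. Let first $N$ and then $\Omega$ tend to infinity. ∎

In the next two lemmas, the *numerical solution* of a linear equation is computed from the exact starting value and the sampled source.

**Lemma 5.** (a) *For $y$ as in Lemma 3(a), the numerical solution has error $O(N^{-q-1})$ at all mesh points and stages.*

(b) *Let $\bar t\in\mathcal T$ and $|\eta|\le1$. The numerical solution of $-\dot\psi=L^T\psi$, $\psi(\bar t)=\eta$, on $[0,\bar t]$ has error $O(N^{-q-1})$ in the norm $\|\cdot\|_h$. If $A$ is invertible, the same holds for $\dot y=Ly$, $y(\bar t)=\eta$, on $[\bar t,T]$.*

*Proof.* For (a), we claim that one step from $y(t_k)$ has error $O(a_k\rho_k^{q+2})$ at $t_{k+1}$ and $O(a_k\rho_k^{q+1})$ at the stages. Statement (a) then follows from stability and (13).

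Suppose first that the step is not an end step. The interpolant $Y$ has a residual $r=Y'-LY-F$ given by

$$
h_kr=\mathbf 1\Delta[y]-\delta[h_kLy].\tag{15}
$$

By Lemmas 2 and 3(a), $h_k|r|\le Ka_k\rho_k^{q+2}$ and $|\delta[y]|\le Ka_k\rho_k^{q+1}$. The numerical step differs from the interpolant by at most $Kh_k|r|$. This proves the claim for such steps.

On an end step, each error has the form

$$
\big(\Theta(h_kL)-e^{\theta h_kL}\big)y(t_k)+O(h_k),
$$

where $0\le\theta\le1$ and $\Theta$ is a rational function, bounded on $\Sigma$, with $\Theta(0)=1$. The quotient $(\Theta(\zeta)-e^{\theta\zeta})/(e^\zeta-1)$ is bounded on $\Sigma$. Moreover,

$$
(e^{h_kL}-I)y(t_k)=y(t_{k+1})-y(t_k)+O(h_k)=O(h_k^{1/2}).
$$

So the errors are $O(a_k)$, as claimed.

For (b), it suffices by [5] to treat $\psi(t)=e^{\mu(\bar t-t)}$ with $0\ne\mu\in\Sigma$. The function $|\mu|^{-1/2}\psi$ has a derivative that is bounded in $L^2$. By the claim and (13), the local errors of $\psi$ at the mesh points therefore sum to at most $K|\mu|^{1/2}N^{-q-1}$. By Lemma 4(a), their propagation contributes $O(N^{-q-1})$ in $\|\cdot\|_h$.

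It remains to bound the local errors at the stages. Since $\psi\in\mathcal R$ and $\mu\psi=-\dot\psi$, Lemma 2 and (15) show that they are $O(\rho_k^{q+1})$. On end steps they are bounded. By (13), these errors also contribute $O(N^{-q-1})$. The forward case is proved in the same way. ∎

The next lemma doubles the order. It uses the conditions on both $A$ and $A^*$ that Theorem 1 provides.

**Lemma 6.** *Let $y$ be continuous with $\dot y\in\mathcal R$ and $Ly\in\mathcal R$. Let $(y_k^h,Y_k^h)$ be the numerical solution of $\dot y=Ly+F$, where $F=\dot y-Ly$.*

(a) *For $W\in\mathcal R$, we have $(W,Y^h-y)_h=O(N^{-\kappa})$.*

(b) *For $t_k\in\mathcal T$, we have $y_k^h-y(t_k)=O(N^{-\kappa})$. If $A$ is invertible, the same holds for the costate equation.*

*Proof.* Let $Y$ be the interpolant of $y$, except that on end steps we take all stage derivatives equal to $(y(t_{k+1})-y(t_k))/h_k$. Put $\delta=Y-y$ and $r=Y'-LY-F$. On end steps, $\delta$ and $r$ are bounded because $\dot y$ and $Ly$ are bounded. On the other steps, $\Delta[y]=O(h_k\rho_k^\kappa)$, and Lemma 2 applies to $y$ and to $Ly$ with $a=O(1)$. Thus (15) and (13) give

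$$
\|r\|_h\le KN^{-q-1},\qquad|(w,r)_h|+|(w,\delta)_h|\le KN^{-\kappa}\quad\text{for }w\in\mathcal R .\tag{16}
$$

The state sequence $Y-Y^h$ has zero initial value and source $r$.

For (a), let $\psi=S^*(W,0)$, and let $\Psi$ be its numerical solution. By (7),

$$
(W,Y^h-y)_h=(W,\delta)_h-(\psi,r)_h-(\Psi-\psi,r)_h .
$$

Here $\psi\in\mathcal R$ by Lemma 3(a), and $\|\Psi-\psi\|_h=O(N^{-q-1})$ by Lemma 5(a). Now use (16) and $2q+2\ge\kappa$.

For (b), take $\psi$ and $\Psi$ from Lemma 5(b) with $\bar t=t_k$, extended by zero beyond $\bar t$. Then $\psi\in\mathcal R$, and (7) gives

$$
\eta^T\big(y_k^h-y(t_k)\big)=-(\psi,r)_h-(\Psi-\psi,r)_h=O(N^{-\kappa}).
$$

For the costate equation, use the forward case of Lemma 5(b). ∎

**Theorem 3.** *Suppose that (A1)–(A4), (A6), and (A7) hold and that the scheme has order $\kappa$ for optimal control. Use the graded meshes above. There are constants $N_0$ and $K$, depending only on the quantities listed with (12), with the following property.*

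*For $N\ge N_0$, problem (DP) has a strict local minimizer whose states, costates, and controls have error at most $KN^{-\lceil\kappa/2\rceil}$ at all mesh points and stages, and*

$$
|J_h-J^*|+\max_{t_k\in\mathcal T}|x_k-x^*(t_k)|\le KN^{-\kappa}.\tag{17}
$$

*If $A$ is invertible, then also*

$$
\max_{t_k\in\mathcal T}\big(|\lambda_k-\lambda^*(t_k)|+|u_k-u^*(t_k)|\big)\le KN^{-\kappa}.\tag{18}
$$

*Proof.* We work in $L^2\times L^2\times\mathbb R^n$, with elements $w=(x,\lambda,x_T)$. The inner product $(\cdot,\cdot)_h$ is extended accordingly. Define

$$
G(w)=(\mathcal H_x,\mathcal H_\lambda,\nabla\Phi(x_T)),\qquad\mathcal S(W,F,\eta)=(y,\psi,y(T)),
$$

where $(y,y(T))=SF$ and $\psi=S^*(W,\eta)$. Define $\mathcal S_h$ from $S_h$ in the same way. Let $\Gamma$ be multiplication by the derivative of $G$ along $w^*=(x^*,\lambda^*,x^*(T))$, and let $\Gamma_h$ be its sampled version. The operators $\mathcal S$, $\mathcal S_h$, $\Gamma$, and $\Gamma_h$ are self-adjoint.

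*Existence.* System (2) reads $w=\mathcal S(\Gamma w+g)$ with $g=(W,F,\eta)$. So $I-\mathcal S\Gamma$ has a bounded inverse by (3). Lemmas 3(b) and 4(b) show that $\Gamma_h\to\Gamma$ and $\mathcal S_h\to\mathcal S$ in norm, uniformly in $L$. Hence $I-\mathcal S_h\Gamma_h$ has a bounded inverse for $N\ge N_0$. This inverse is also bounded in the maximum norm, because it equals $I+\mathcal S_h\Gamma_h(I-\mathcal S_h\Gamma_h)^{-1}$.

Solve the state and costate equations numerically with the sources frozen at $z^*$ and with the exact data $x^0$ and $\lambda^*(T)$. Let $e^0$ be the resulting error. By Lemmas 3(b), 5(a), and 6,

$$
\|e^0\|_\infty\le KN^{-q-1},\qquad(g,e^0)_h=O(N^{-\kappa})\tag{19}
$$

for every $g=(W,F,\eta)$ with $W,F\in\mathcal R$ and $|\eta|\le K$. We call such $g$ *regular*.

In terms of the error $e$ at the stages and in $x_N$, the discrete optimality system is

$$
(I-\mathcal S_h\Gamma_h)e=e^0+\mathcal S_h\big(G(w^*+e)-G(w^*)-\Gamma_he\big).\tag{20}
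$$

In the maximum norm, the last term is $O(\|e\|_\infty^2)$ and has derivative $O(\|e\|_\infty)$. The contraction principle gives a solution with $\|e\|_\infty\le KN^{-q-1}$. The same bound follows at the mesh points, and $q+1=\lceil\kappa/2\rceil$. By Lemma 1, whose estimates are uniform here, this solution is a strict local minimizer.

*Weak error.* Let $g$ be regular, let $\tilde w$ solve (2) with data $g$, and put $\tilde g=g+\Gamma\tilde w$. Then $\tilde w=\mathcal S\tilde g$, and $\tilde g$ is regular by Lemma 3. Both parts of Lemma 5, the second for the costate equation only, give

$$
\|\tilde w-\mathcal S_h\tilde g\|_h\le KN^{-q-1}.
$$

By self-adjointness,

$$
\big(\tilde g,(I-\mathcal S_h\Gamma_h)e\big)_h=(g,e)_h+\big(\Gamma_h(\tilde w-\mathcal S_h\tilde g),e\big)_h=(g,e)_h+O(N^{-2q-2}).
$$

By (20), the left side is $(\tilde g,e^0)_h+O(N^{-2q-2})$. Hence (19) yields

$$
(g,e)_h=O(N^{-\kappa})\qquad\text{for every regular }g.\tag{21}
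$$

*Optimal value.* Let $p(z)=f_0(x,\varphi(z))$. The quadrature error for $p(z^*)$ is $O(N^{-\kappa})$. Apart from this error, $J_h-J^*=(g,e)_h+O(\|e\|_\infty^2)$, where $g=(p_x,p_\lambda,\nabla\Phi)$ is evaluated along the solution. This $g$ is regular, so (21) gives the first part of (17).

*Values on $\mathcal T$.* Let $t_k\in\mathcal T$ and $|\eta|\le1$. Take $\psi$ and $\Psi$ as in the proof of Lemma 6(b). That lemma and (7) give

$$
\eta^T\big(x_k-x^*(t_k)\big)=\big(\Psi,\ \mathcal H_\lambda(X,\Lambda)-\mathcal H_\lambda(z^*)\big)_h+O(N^{-\kappa}).
$$

Replacing $\Psi$ by $\psi$ and linearizing $\mathcal H_\lambda$ changes the inner product by $O(N^{-2q-2})$. The result is $(g,e)_h$ with the regular $g=\Gamma(0,\psi,0)$. So (21) completes the proof of (17).

If $A$ is invertible, apply the same argument with the forward solution from Lemma 5(b). The only additional term is a bounded multiple of $\nabla\Phi(x_N)-\nabla\Phi(x^*(T))$, which is $O(N^{-\kappa})$ by (17). This proves the estimate for $\lambda_k$. The estimate for $u_k=\varphi(x_k,\lambda_k)$ follows. ∎

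*Remark 1.* The orders in (17) are $2s$ for Gauss–Legendre, $2s-1$ for Radau IA and IIA, and $2s-2$ for Lobatto IIIA and IIIC. Since $0\in\mathcal T$, estimate (18) covers the initial control, which is the quantity applied in receding horizon control. Proposition 1 allows arbitrary meshes. So, among schemes satisfying (A5) and (A7), conditions $(\mathrm O_\kappa)$ are also necessary for (17).

Away from $\mathcal T$, almost the full order can be recovered by averaging, in the manner of Bramble and Schatz [2].

**Corollary 2.** *Assume the hypotheses of Theorem 3, with $A$ not necessarily invertible. For every $\varepsilon>0$ there are a smooth, compactly supported kernel $\chi$ and a number $\theta>0$ such that, with $\ell=N^{-\theta}$,*

$$
\sum_kh_k\sum_ib_i\,\ell^{-1}\chi\Big(\frac{t-t_{ki}}{\ell}\Big)(x_{ki},\lambda_{ki})=z^*(t)+O(N^{-\kappa+\varepsilon}).
$$

*The estimate is uniform in $L$ and for $t$ in any fixed compact subset of $[0,T]\setminus\mathcal T$.*

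*Proof.* Estimate (21) and the quadrature estimate are linear in the test function. They involve its derivatives only up to some order $j_0$, which depends only on $\kappa$. Let $\chi$ have integral one and vanishing moments of orders $1,\dots,j_1-1$. By Lemma 3(b), the error is at most $K(N^{-\kappa}\ell^{-j_0-1}+\ell^{j_1})$. Choose $\theta=\varepsilon/(j_0+1)$ and $j_1\ge\kappa/\theta$. ∎

## 6. Conclusion

For smooth, coercive, unconstrained problems, the order of a Runge–Kutta scheme for optimal control is decided by positivity of the weights and by $(\mathrm O_\kappa)$. Scalar linear-quadratic problems already detect any violation. These conditions make the stages accurate to half the order for both the state and the costate. The error in the optimal value is then governed by products of two such errors, and this is why it keeps its order on the stiff problems of section 5.

Theorem 3 requires a sectorial linear part and bounds on $f$ that do not depend on the stiffness. It applies, for example, to spatial discretizations of linear parabolic equations with distributed control. It does not cover boundary control, undamped oscillations, or stiffness in the nonlinear terms.
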